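# Set Cover Gaps of Incidence Graphs and Their Application to Production Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *capacitated supply-demand (CSD)* problem, each supplier may produce any number of batches of a fixed size and price. The product is shipped along the capacitated edges of a bipartite graph $G$, and a prescribed part of the total demand must be met at minimum cost. Fujito and Yabuta bounded the approximation ratio by the maximum degree of a consumer, regardless of the numerical data. We ask what the right bound is for each individual graph.

Let $\gamma$ be the largest integrality gap of weighted set cover on the subgraphs of $G$. We give an LP relaxation of CSD whose worst integrality gap on $G$, over all numerical data, lies between $\gamma$ and $\gamma+O(\sqrt\gamma)$. Any LP-relative $\alpha$-approximation for set cover on the subgraphs of $G$ yields a randomized algorithm for CSD with expected ratio $\alpha+O(\sqrt\alpha)$. On some graphs the square-root term in the gap is necessary, even with all valid inequalities for single consumers.

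We also determine $\gamma$ up to a constant factor, for every $G$, by a density parameter. The ratios obtained for CSD include $(1+o(1))\ln\Delta$ for supplier degrees at most $\Delta$, $(1+o(1))p/2$ for $p$-partite instances, and $(1+o(1))\beta$ for arboricity $\beta$. All three leading constants are optimal unless $P=NP$.

## 1 Introduction

### 1.1 Capacitated Supply-Demand Problem

Let $G=(A\cup B,E)$ be a bipartite graph with $E\neq\emptyset$, joining suppliers $A$ to consumers $B$. We call it the *incidence graph* and write $N(j)$ for the set of neighbors of $j\in B$. Supplier $i$ produces batches of size $\kappa_i\ge1$ at cost $w_i$ each. Consumer $j$ accepts up to $b_j$ units, of which at most $c_{ij}$ may come from $i$, where $c_{ij}=0$ for $ij\notin E$. At least $b_{\rm total}$ units must be delivered. The CSD problem [15] is

$$
\begin{array}{lll}
\min & \sum_i w_ix_i+\sum_{ij}s_{ij}f_{ij}\\
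\text{subject to:} & \sum_j f_{ij}\le\kappa_ix_i,\quad x_i\in\mathbb Z_+ & i\in A\\
&\sum_i f_{ij}\le b_j & j\in B\\
&\sum_{ij}f_{ij}\ge b_{\rm total},\quad 0\le f\le c .
\end{array}
$$

Capacities and demands are nonnegative integers written in binary, and costs are nonnegative rationals. The shipping costs $s_{ij}$ are zero in [15], and our results allow them to be arbitrary. A feasible pair $(x,f)$ is a *plan*. We assume that a plan exists.

Fujito and Yabuta point out that CSD has an approximation guarantee depending on $G$ alone. This suggests fixing $G$ and letting an adversary choose all the numbers. *Which property of $G$ governs the worst case, and how much does the adversary gain over plain set cover?*

### 1.2 Set Cover on the Incidence Graph

For a vector $z$ and a set $X$ we write $z(X)=\sum_{i\in X}z_i$.

**Definition 1.** *A* set cover instance on $G$ *consists of weights $w\in\mathbb Q_+^A$ and nonempty sets $T_j\subseteq N(j)$ for some of the consumers $j$. A* cover *is a subset of $A$ meeting every $T_j$. A* fractional cover *is a vector $y\ge0$ with $y(T_j)\ge1$ for every $T_j$.*

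*An* $\alpha$-rounding *for $G$ is a procedure that turns any fractional cover $y$ of any such instance into a cover of expected weight at most $\alpha\,w\cdot y$. The least $\alpha$ for which one exists, regardless of running time, is denoted by $\gamma(G)$.*

Thus $\gamma(G)\ge1$ is the worst integrality gap of set cover on subgraphs of $G$. Subgraphs enter because the adversary may set any $c_{ij}$ or $b_j$ to zero.

**Definition 2.** *$\mu(G)$ is the least integer $k\ge1$ such that, for every $X\subseteq A$, at most $2^k|X|$ consumers have $k$ or more neighbors in $X$.*

The condition in Definition 2 then holds for every $k\ge\mu(G)$.

### 1.3 Related Problems and Previous Work

Let $\Delta_A$ and $\Delta_B$ be the maximum degrees in $A$ and $B$, and let $H$ denote the harmonic numbers. For CSD, Fujito and Yabuta [15] give a greedy ratio $H(\max_i\kappa_i)$ and a primal-dual ratio $\max\{2,\Delta_B\}$, with a refinement of the latter that depends on $b$ and $c$. The following is known for special cases.

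- *Covering integer programs.* With very large batches and $b_{\rm total}=b(B)$, CSD without shipping costs is a covering integer program in 0-1 variables. Using the knapsack-cover inequalities of Carr et al. [5], Kolliopoulos and Young [19] obtained the ratio $O(\log\Delta_A)$. It was improved in [10], and to $\ln\Delta_A+\ln\ln\Delta_A+O(1)$ in [8].
- *Column-restricted programs.* Chakrabarty, Grant and Könemann [6] obtain the ratio $24\gamma'+8\omega$. Here $\gamma'$ and $\omega$ are LP-relative ratios for the underlying multicover problem and its priority version.
- *Partial set cover.* An LP-relative ratio $\alpha$ for set cover gives $2(\alpha+1)$ [17], which was improved to $\frac e{e-1}(\alpha+1)$ [9].

The last two reductions are the closest to ours. They use only special subgraphs of $G$, and so have geometric applications that ours lacks. They treat narrower problems, and they lose a constant factor.

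It is essential that the number of batches is unbounded. With upper bounds on $x$, weighted capacitated vertex cover is as hard as general set cover [11], although $\gamma(G)\le2$.

### 1.4 Summary of Results

Let $\Gamma(G)$ be the supremum of the integrality gap of the relaxation (LP) of Sect. 3.1 over all CSD instances on $G$. We prove that, for every $G$,

$$
\gamma(G)\le\Gamma(G)\le\gamma(G)+O\big(\sqrt{\gamma(G)}\big),\qquad \gamma(G)=\Theta(\mu(G)) \tag{1}
$$

(Theorems 13 and 6). All hidden constants in this paper are absolute. The upper bound is algorithmic: one call to an $\alpha$-rounding gives a plan of expected cost at most $\alpha+O(\sqrt\alpha)$ times the optimum. We draw two consequences and give a matching lower bound.

1. CSD has a randomized polynomial-time $O(\mu(G))$-approximation. Since $\mu(G)\le1+\min\{\Delta_B,\log_2\Delta_A\}$, one parameter accounts for both the primal-dual and the greedy type of bound. On every graph this ratio is within a constant factor of the integrality gap.
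2. The ratios in Table 1 hold for arbitrary numerical data. For covering integer programs alone, [8] has a smaller second term in the first row. When only $\Delta_B$ is bounded, the ratio of [15] remains preferable.
3. There are graphs with $\gamma(G)$ arbitrarily large and $\Gamma(G)\ge\gamma(G)+\sqrt{\gamma(G)}/5$ (Theorem 18). So the second term in (1) has the right order. This is a statement about integrality gaps, and we claim no corresponding computational hardness.

**Table 1.** Expected ratios for CSD (Corollary 15)

| Incidence structure | Ratio | Hardness, already for set cover |
|---|---|---|
| $\Delta_A\le\Delta$, where $\Delta\ge2$ | $\ln\Delta+O(\sqrt{\ln\Delta})$ | $\ln\Delta-O(\ln\ln\Delta)$ [23] |
| $p$ classes of suppliers, each $N(j)$ containing at most one from each | $p/2+O(\sqrt p)$ | $p/2-O(1)$ [16] |
| arboricity at most $\beta$ | $\beta+O(\sqrt\beta)$ | $\beta-O(1)$ [13] |

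The main idea is to replace the knapsack constraint of each consumer by one random set cover constraint. A cover may still leave consumers unsatisfied. However, a counting argument shows that every cover leaves few of them, in a weighted sense, and these can be repaired cheaply.

## 2 Covering on a Fixed Incidence Graph

Weights $w\in\mathbb Q_+^A$ are fixed throughout this section, except in Lemma 3. A *matrix on $G$* is a rational $a\in[0,1]^{A\times B}$ that vanishes outside $E$. We write $a_j=(a_{ij})_{i\in A}$ and $u^+=\max\{u,0\}$.

### 2.1 Preliminaries and the Order of $\gamma(G)$

**Lemma 3.** $\mu(G)\le20\gamma(G)$.

*Proof.* Let $t\ge1$ be an integer with $4t<\mu(G)$. There are $X\subseteq A$ and $Y\subseteq B$ with $|Y|>16^t|X|$ such that each $j\in Y$ has a set $N_j\subseteq N(j)\cap X$ of size $4t$. Let $w_i$ be the number of sets $N_j$ containing $i$. Choose sets $T_j\subseteq N_j$ of size $2t$ uniformly and independently. The vector equal to $1/(2t)$ on $X$ is a fractional cover of weight $2|Y|$.

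Fix $R\subseteq X$ with $w(R)=\sum_j|R\cap N_j|\le t|Y|/2$. At least half of the $j\in Y$ have $|R\cap N_j|\le t$. For each of them, $T_j$ misses $R$ with probability at least $\prod_{u=0}^{t-1}\frac{2t-u}{4t-u}\ge3^{-t}$. So $R$ is a cover with probability at most $\exp(-3^{-t}|Y|/2)<e^{-|X|}$.

There are at most $2^{|X|}$ sets $R$, so for some choice of the $T_j$ every cover weighs more than $t|Y|/2$. Hence $\gamma(G)>t/4$. This is false for $t=\lceil4\gamma(G)\rceil$, and therefore $\mu(G)\le4\lceil4\gamma(G)\rceil\le20\gamma(G)$. □

For the converse we use repeated halving with forced additions, as in quasi-uniform sampling [24, 7, 2]. Suppose that each $N(j)$ has its own linear order, and call the initial segments of these orders *prefixes*.

**Lemma 4.** *Let $X\subseteq A$ and $0<\delta<1$, let $k\ge1$ be an integer, and put $t=\lceil k/\delta^2\rceil$. One can compute a random $Y\subseteq X$ such that always*

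$$|P\cap X|-2|P\cap Y|\le t\quad\text{for every prefix }P. \tag{2}$$

*If $k\ge\mu(G)$, then $\mathbb E\,w(Y)\le(\frac12+\delta)w(X)$.*

*Proof.* Put each element of $X$ into $Y_0$ independently with probability $(1+\delta)/2$. Repair $Y_0$ separately for each $j$ as follows. While a prefix of $N(j)$ violates (2), take the shortest such prefix $P$ and add the cheapest unchosen element of $P\cap X$. Let $Y$ consist of $Y_0$ and all the additions. Then (2) holds.

Let $M_j$ be the maximum of $|P\cap X|-2|P\cap Y_0|$ over the prefixes of $N(j)$. Each addition for $j$ belongs to all its currently violated prefixes, so there are at most $(M_j-t)^+$ additions. Now $M_j$ is the maximum of a $\pm1$ random walk that steps up with probability $(1-\delta)/2$. Thus $\Pr[M_j\ge v]\le(\frac{1-\delta}{1+\delta})^v\le e^{-2\delta v}$ for integers $v\ge0$, and

$$\mathbb E(M_j-t)^+\le e^{-2\delta t}/(2\delta).$$

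Let $\theta_j$ be the $k$th largest weight in $N(j)\cap X$, or $0$ if this set has fewer than $k$ elements. A violated prefix contains more than $t\ge k$ unchosen elements of $X$. So each addition for $j$ costs at most $\theta_j$. Put $X_\theta=\{i\in X:w_i>\theta\}$. If $k\ge\mu(G)$, then

$$\sum_j\theta_j=\int_0^\infty\big|\{j:|N(j)\cap X_\theta|\ge k\}\big|\,d\theta\le2^k\int_0^\infty|X_\theta|\,d\theta=2^kw(X).$$

Finally $e^{2\delta t}\ge e^{2k/\delta}\ge2^ke^{1/\delta}\ge2^k/\delta^2$. The additions therefore have expected weight at most $\delta w(X)/2$. □

**Lemma 5.** *There is an absolute integer constant $C_0$ with the following property. Given a matrix $a$ on $G$, a vector $z\in\mathbb Q_+^A$, a number $0<\delta\le1$ and an integer $k\ge1$, one can compute a random integer vector $\hat z$ such that always*

$$0\le\hat z\le\lceil z\rceil,\qquad a_j\cdot\hat z\ge a_j\cdot z-C_0k/\delta^2\quad(j\in B).$$

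*If $k\ge\mu(G)$, then $\mathbb E\,w\cdot\hat z\le(1+\delta)\,w\cdot z$.*

*Proof.* Order each $N(j)$ by nonincreasing $a_{ij}$. Let $L=\lceil\log_2|A|\rceil$, and round $z$ down to multiples of $2^{-L}$. Each prefix sum decreases by at most $1$.

For $\ell=L,\dots,1$, let $X$ be the set of coordinates that are currently odd multiples of $2^{-\ell}$. Obtain $Y$ from Lemma 4 with parameter $\delta_\ell=\delta/(8\ell^2)$. Add $2^{-\ell}$ on $Y$ and subtract $2^{-\ell}$ on $X-Y$. The final vector $\hat z$ is integral. No coordinate passes an integer, so $0\le\hat z\le\lceil z\rceil$.

Each prefix sum decreases in total by at most

$$1+\sum_{\ell\ge1}2^{-\ell}\lceil64\ell^4k/\delta^2\rceil\le C_0k/\delta^2 .$$

The vector $a_j$ is a nonnegative combination of indicator vectors of prefixes, with coefficients summing to at most $1$. This gives the bound on $a_j\cdot\hat z$.

If $k\ge\mu(G)$, step $\ell$ increases the weight by at most $2\delta_\ell2^{-\ell}w(X)$ in conditional expectation. This is at most $2\delta_\ell$ times the current weight, and $\prod_\ell(1+2\delta_\ell)\le e^{\delta/2}\le1+\delta$. □

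**Theorem 6.** *For every $G$ we have $\gamma(G)=\Theta(\mu(G))$. Given an integer $k\ge\mu(G)$, there is a polynomial-time $2(C_0k+1)$-rounding for $G$.*

*Proof.* Given a fractional cover $y$, apply Lemma 5 to the incidence matrix of the sets $T_j$, with $z=(C_0k+1)y$ and $\delta=1$. The support of $\hat z$ is a cover of the required expected weight. The lower bound is Lemma 3. □

### 2.2 Rounding Schema

Fix an $\alpha$-rounding for $G$, and put

$$\varepsilon=\frac1{\max\{20,\lceil\sqrt\alpha\,\rceil\}},\qquad k=\frac{20}{\varepsilon^2},\qquad K=C_0k,\qquad M=\frac K{\varepsilon^3}. \tag{3}$$

By Lemma 3, $k\ge20\alpha\ge\mu(G)$. We are given a matrix $a$ on $G$, a set $B'\subseteq B$ and a vector $y$ with

$$0\le y_i\le\varepsilon\quad(i\in A),\qquad a_j\cdot y\ge1-3\varepsilon\quad(j\in B'). \tag{4}$$

The aim is a cheap set $R$ with $a_j(R)\ge1$ for all $j\in B'$. Our random set cover constraints are drawn by systematic sampling [22].

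**Lemma 7.** *Given $\pi\in[0,1]^U$ and $y\in[0,\varepsilon]^U$, one can sample $T\subseteq U$ so that $\Pr[i\in T]=\pi_i$ for all $i$, and always $y(T)\ge\pi\cdot y-\varepsilon$.*

*Proof.* Order $U$ by nonincreasing $y_i$, and lay out consecutive half-open intervals of lengths $\pi_i$ starting from $0$. Choose $u\in[0,1)$ uniformly, and put $i$ into $T$ if its interval meets $u+\mathbb Z$. The marginals are as required, and $|T\cap P|\ge\pi(P)-1$ for each initial segment $P$. Now write $y$ as a nonnegative combination of the indicator vectors of these segments. The coefficients sum to at most $\varepsilon$. □

The algorithm is shown in Fig. 1.

> 1. Let $B_0$ consist of those $j\in B'$ for which the entries $a_{ij}\le1/K$ contribute at least $2\varepsilon$ to $a_j\cdot y$. Multiply all entries at most $1/K$ by $K$ and replace the others by $0$. Apply Lemma 5 to this matrix with $z=y/\varepsilon$ and $\delta=1$. Let $R_0$ be the support of the result.
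> 2. Let $B_1=B'-B_0$, and let $a'$ be $a$ with its entries at most $1/K$ replaced by $0$. Apply Lemma 5 to $a'$ with $z=My$ and $\delta=\varepsilon$. Put $y'=\hat z/M$, and let $X$ be its support.
> 3. For each $j\in B_1$, list $\{i\in X:a'_{ij}>0\}$ by nondecreasing weight. Let $P_j$ be the shortest initial segment with $a'_j(P_j)\ge1$, and let $U_j$ be the rest.
> 4. Independently for each $j\in B_1$, draw $T_j\subseteq U_j$ by Lemma 7, applied to $\pi_i=(1-\varepsilon)a'_{ij}$ and $y'$. Apply the $\alpha$-rounding to these sets and $y'/(1-10\varepsilon)$. Let $R_1$ be the part of the resulting cover that lies in $X$.
> 5. Put each $i$ into $Q$ independently with probability $y'_i/\varepsilon$.
> 6. Output the union of $R_0$, $R_1$, $Q$ and all sets $P_j$ with $a'_j(R_1)<1$ and $a'_j(Q)<1$.

**Fig. 1.** Algorithm ROUND

We check that the steps are well defined. Since $\varepsilon M$ is an integer and $C_0k/\varepsilon^2=\varepsilon M$, Step 2 gives

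$$y'\le\varepsilon,\qquad a'_j\cdot y'\ge1-6\varepsilon\ \ (j\in B_1),\qquad w(X)\le M\,w\cdot y',\qquad\mathbb E\,w\cdot y'\le(1+\varepsilon)\,w\cdot y. \tag{5}$$

In particular $a'_j(X)\ge(1-6\varepsilon)/\varepsilon\ge1$, so $P_j$ exists. It satisfies $|P_j|\le K$ and $a'_j(P_j)<2$. Hence $U_j$ contributes at least $1-8\varepsilon$ to $a'_j\cdot y'$, and

$$y'(T_j)\ge(1-\varepsilon)(1-8\varepsilon)-\varepsilon\ge1-10\varepsilon\ge\tfrac12 .$$

So the vector used in Step 4 is a fractional cover.

### 2.3 Analysis

Let $V=\{j\in B_1:a'_j(R_1)<1\}$ be the set of consumers that the cover fails to satisfy. The following lemma holds however that cover is chosen. It is a weighted form of the union bound behind Occam's razor [4].

**Lemma 8.** *Conditionally on $y'$, we have $\mathbb E\sum_{j\in V}w(P_j)\le2Kw(X)/\varepsilon$.*

*Proof.* Let $\theta_j$ be the largest weight in $P_j$, so that $w(P_j)\le K\theta_j$. For $\theta\ge0$ put

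$$B(\theta)=\{j\in B_1:\theta_j>\theta\},\qquad X_\theta=\{i\in X:w_i>\theta\}.$$

By Step 3, $T_j\subseteq U_j\subseteq X_\theta$ for $j\in B(\theta)$.

Fix $Y\subseteq X_\theta$. If $a'_j(Y)<1$, then $T_j$ meets $Y$ with probability at most $1-\varepsilon$. So if $a'_j(Y)<1$ for at least $v$ consumers in $B(\theta)$, the probability that $Y$ meets all their sets $T_j$ is at most $e^{-\varepsilon v}$.

The set $Y=R_1\cap X_\theta$ does meet every $T_j$ with $j\in B(\theta)$, and it has $a'_j(Y)<1$ for all $j\in V$. A union bound over $Y$ gives

$$\Pr\big[|V\cap B(\theta)|\ge v\big]\le\min\{1,\,2^{|X_\theta|}e^{-\varepsilon v}\}.$$

If $X_\theta\ne\emptyset$, integrating over $v$ yields

$$\mathbb E|V\cap B(\theta)|\le(|X_\theta|\ln2+1)/\varepsilon\le2|X_\theta|/\varepsilon .$$

If $X_\theta=\emptyset$, then $B(\theta)=\emptyset$. Integrating over $\theta$ now gives $\mathbb E\sum_{j\in V}\theta_j\le2w(X)/\varepsilon$. □

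**Theorem 9.** *Under (4), algorithm* ROUND *outputs a subset $R$ of the support of $y$ such that $a_j(R)\ge1$ for all $j\in B'$, and*

$$\mathbb E\,w(R)\le\big(\alpha+O(\sqrt\alpha)\big)\,w\cdot y .$$

*Proof.* In Step 1 we have $z\le1$, so the result is a 0-1 vector. For $j\in B_0$, Lemma 5 gives $Ka_j(R_0)\ge2K-C_0k=K$. The consumers in $B_1$ are satisfied by Step 6. All the sets chosen lie in the support of $y$.

We have $\mathbb E\,w(R_0)\le2\,w\cdot y/\varepsilon$. Conditionally on $y'$,

$$\mathbb E\,w(R_1)\le\frac{\alpha\,w\cdot y'}{1-10\varepsilon},\qquad\mathbb E\,w(Q)=\frac{w\cdot y'}\varepsilon .$$

For $j\in B_1$, the quantity $a'_j(Q)$ is a sum of independent variables in $[0,1]$, with mean at least $1/(2\varepsilon)\ge10$. By Chernoff's bound it is below $1$ with probability at most $e^{-1/(16\varepsilon)}$. Given $y'$, the sets $Q$ and $V$ are independent. By Lemma 8 and (5), the sets $P_j$ added in Step 6 have expected weight at most

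$$\frac{2KM}{\varepsilon}\,e^{-1/(16\varepsilon)}\,w\cdot y'=O(w\cdot y'),$$

because $KM/\varepsilon=O(\varepsilon^{-8})$. Adding up and using (5), the ratio is at most $\alpha(1+O(\varepsilon))+O(1/\varepsilon)=\alpha+O(\sqrt\alpha)$. □

## 3 Application to CSD Problem

### 3.1 LP Formulation

As is usual for soft capacities [18], we separate the cost of using a supplier from a cost per unit. Give edge $ij$ the *price* $w_i/\kappa_i+s_{ij}$. Number the edges $e_1,\dots,e_m$ so that their prices satisfy $\tau_1\le\dots\le\tau_m$, and put $\tau_0=0$.

For each *level* $\ell\in\{0,\dots,m\}$, let $c^\ell$ agree with $c$ on $e_1,\dots,e_\ell$ and vanish elsewhere. Let $\sigma=b(B)-b_{\rm total}$. For $S\subseteq A$ define

$$r_j^\ell(S)=\Big(b_j-\sum_{i\in S}c^\ell_{ij}\Big)^+,\qquad d_\ell(S)=\Big(\sum_{j\in B}r^\ell_j(S)-\sigma\Big)^+ .$$

Thus $d_\ell(S)$ is the part of $b_{\rm total}$ that $S$ cannot deliver along the first $\ell$ edges. For a vector $d=(d_0,\dots,d_m)$ put $C(d)=\sum_{\ell<m}(\tau_{\ell+1}-\tau_\ell)d_\ell$.

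**Lemma 10.** *If $d_m(F)=0$, then a plan of cost at most $w(F)+C(d(F))$ can be computed. Conversely, if $F$ is the support of $x$ in a plan, then $d_m(F)=0$ and the plan costs at least $\max\{w(F),C(d(F))\}$.*

*Proof.* The total price of a flow $f$ is $\sum_{\ell<m}(\tau_{\ell+1}-\tau_\ell)f(\{e_{\ell+1},\dots,e_m\})$. If $f$ delivers at least $b_{\rm total}$ units from $F$, then $f(\{e_{\ell+1},\dots,e_m\})\ge d_\ell(F)$ for all $\ell$. Equality holds for every $\ell$ if the edges at $F$ are filled greedily in order, subject to $c$ and $b$, until $b_{\rm total}$ is reached.

For this greedy flow, take $x_i=\lceil\sum_jf_{ij}/\kappa_i\rceil$. The cost exceeds the total price by at most $w(F)$. Conversely, any plan costs at least $w(F)$, and it costs at least the total price of its flow. □

For a level $\ell$ and sets $S\subseteq A$, $J\subseteq B$ with $r:=\sum_{j\in J}r_j^\ell(S)-\sigma>0$, consider the inequality

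$$\sum_{i\notin S}\min\Big\{r,\ \sum_{j\in J}\min\{c^\ell_{ij},r^\ell_j(S)\}\Big\}\,y_i+d_\ell\ \ge\ r. \tag{6}$$

Our relaxation is

$$
\text{(LP)}\qquad
\begin{array}{ll}
\min&\lambda\\
\text{subject to:}& w\cdot y\le\lambda,\quad C(d)\le\lambda,\quad\text{all inequalities (6)},\\
&0\le y\le1,\quad0\le d\le b_{\rm total},\quad d_m=0 .
\end{array}
$$

Let $\lambda^*$ be its optimum, and let OPT be the optimum of CSD. Then $\Gamma(G)$ is the supremum of ${\rm OPT}/\lambda^*$ over the instances on $G$ with $\lambda^*>0$.

**Lemma 11.** *(a) $\lambda^*\le{\rm OPT}$.*

*(b) Suppose that $s=0$ and $\sigma=0$. Let $y\in[0,1]^A$ have $w\cdot y>0$ and satisfy the knapsack-cover inequalities*

$$\sum_{i\notin S}\min\{c_{ij},r^m_j(S)\}\,y_i\ge r^m_j(S)\qquad(j\in B,\ S\subseteq A).$$

*If all $\kappa_i$ are sufficiently large, then $\lambda^*\le w\cdot y$.*

*Proof.* (a) Let $F$ be the support of $x$ in an optimal plan. Take its indicator vector for $y$, and take $d=d(F)$. For every $j$,

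$$r^\ell_j(F)\ge r^\ell_j(S)-\sum_{i\in F-S}\min\{c^\ell_{ij},r^\ell_j(S)\}.$$

Summing over $J$ and subtracting $\sigma$ gives (6) without the outer minimum. Truncating the coefficients at $r$ preserves the inequality, since $y$ is a 0-1 vector. Now apply Lemma 10.

(b) Take $d_\ell=b_{\rm total}$ for $\ell<m$, which satisfies (6) at these levels. At level $m$ the outer minimum has no effect, so (6) is a sum of knapsack-cover inequalities. Finally $C(d)=\tau_mb_{\rm total}$, which tends to $0$ as the $\kappa_i$ grow. □

### 3.2 Rounding and Performance Ratio

We combine filtering by price [20] with the division into well covered and poorly covered elements used for partial set cover [17, 9]. Let $\varepsilon$ be as in (3).

Given $y$, let $S=\{i:y_i>\varepsilon\}$, and let $\bar y$ be $y$ with its coordinates in $S$ set to $0$. Write $r_j^\ell=r_j^\ell(S)$. When this is positive, put $a^\ell_{ij}=\min\{1,c^\ell_{ij}/r^\ell_j\}$. Let $\ell_j$ be the first level at which

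$$r^\ell_j=0\qquad\text{or}\qquad a^\ell_j\cdot\bar y\ge1-3\varepsilon,$$

with $\ell_j=\infty$ if there is none. Put

$$J_\ell=\{j:\ell<\ell_j\},\qquad\rho_\ell=\sum_{j\in J_\ell}r^\ell_j-\sigma .$$

Call $(y,d,\lambda)$ *acceptable* if it satisfies (LP) with (6) required only for the triples $(\ell,S,J_\ell)$. This can be tested in polynomial time.

**Lemma 12.** *Let $(y,d,\lambda)$ be acceptable, and let $h$ be a level with $\rho_h>0$ and $d_h\le\varepsilon\rho_h$. One can compute $R'\subseteq A-S$ such that $w(R')\le2\lambda/\varepsilon$ and*

$$\sum_{j\in J_h}\min\Big\{r^h_j,\sum_{i\in R'}c^h_{ij}\Big\}\ge\rho_h .$$

*Proof.* We omit the index $h$. The suppliers with $w_i>\lambda/\varepsilon$ have total $y$-value at most $\varepsilon$. Set their coordinates in $\bar y$ to $0$, call the result $\tilde y$, and put $u_j=a_j\cdot\tilde y$. For $j\in J$ we have $u_j<1-3\varepsilon$. The deleted suppliers contribute at most $\varepsilon\rho$ to (6), and so

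$$\sum_{j\in J}r_ju_j\ge(1-2\varepsilon)\rho .$$

Define $\Phi(z)=\sum_{j\in J}r_j\big(1-\prod_i(1-a_{ij}z_i)\big)$ on $[0,1]^A$. Using $1-e^{-v}\ge v/(1+v)$, we get

$$\Phi(\tilde y/\varepsilon)\ge\sum_{j\in J}r_j\big(1-e^{-u_j/\varepsilon}\big)\ge\sum_{j\in J}\frac{r_ju_j}{u_j+\varepsilon}\ge\sum_{j\in J}\frac{r_ju_j}{1-2\varepsilon}\ge\rho .$$

We apply pipage rounding [1] to $z=\tilde y/\varepsilon$. The function $\Phi$ is multilinear and nondecreasing, and its mixed second derivatives are nonpositive. First round up all fractional coordinates of weight zero. While two fractional coordinates remain, vary them in opposite directions, keeping $w\cdot z$ fixed. Along this segment $\Phi$ is convex, so we can make one of them integral without decreasing $\Phi$. Finally round up the last fractional coordinate, if any, at cost at most $\lambda/\varepsilon$.

The support $R'$ of the resulting vector weighs at most $2\lambda/\varepsilon$. The required inequality follows from $1-\prod_{i\in R'}(1-a_{ij})\le\min\{1,a_j(R')\}$. □

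**Theorem 13.** *Given a CSD instance on $G$ and an $\alpha$-rounding for $G$, one can compute a plan of expected cost at most $(\alpha+O(\sqrt\alpha))\lambda^*$. The algorithm takes randomized polynomial time, apart from one call to the rounding. Moreover,*

$$\gamma(G)\le\Gamma(G)\le\gamma(G)+O\big(\sqrt{\gamma(G)}\big).$$

*Proof.* We find an acceptable triple by the method of [5]. For a fixed $\lambda$, run the ellipsoid method on the constraints of (LP), and stop when the query point is acceptable. An unacceptable point supplies a violated constraint. So we either find an acceptable triple or conclude that $\lambda<\lambda^*$. Testing $\lambda=0$ and then using binary search gives an acceptable triple with $\lambda\le(1+\varepsilon)\lambda^*$.

Apply Theorem 9 to $\bar y$ and the vectors $a_j^{\ell_j}$, for all $j$ with $\ell_j<\infty$ and $r_j^{\ell_j}>0$. Its output $R$ is disjoint from $S$. Thus every $F\supseteq S\cup R$ has $r_j^\ell(F)=0$ whenever $\ell\ge\ell_j$, and consequently

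$$d_\ell(F)\le\rho_\ell^+\qquad(0\le\ell\le m). \tag{7}$$

Let $h$ be the first level with $\rho_h\le0$ or $d_h\le\varepsilon\rho_h$. It exists because $d_m=0$. Take $R'=\emptyset$ if $\rho_h\le0$, and otherwise take $R'$ from Lemma 12. Put $F=S\cup R\cup R'$.

In both cases $\sum_jr^h_j(F)\le\sigma$, so $d_\ell(F)=0$ for all $\ell\ge h$. For $\ell<h$, (7) gives $d_\ell(F)\le\rho_\ell<d_\ell/\varepsilon$. Hence $C(d(F))\le\lambda/\varepsilon$. Also $w(S)\le\lambda/\varepsilon$. Lemma 10 now gives a plan of expected cost at most

$$\mathbb E\,w(R)+4\lambda/\varepsilon\le\big(\alpha+O(\sqrt\alpha)\big)\lambda^* .$$

Taking $\alpha=\gamma(G)$ proves the upper bound on $\Gamma(G)$.

For the lower bound, encode a set cover instance on $G$ as follows. Put $b_j=1$ if $T_j$ is present, and $c_{ij}=1$ if $i\in T_j$. All other demands and edge capacities are zero, $s=0$, $\sigma=0$, and the batches are large. Then OPT is the minimum weight of a cover. The nontrivial knapsack-cover inequalities are exactly $y(T_j)\ge1$, so Lemma 11(b) gives $\Gamma(G)\ge\gamma(G)$. □

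**Corollary 14.** *CSD has a randomized polynomial-time algorithm with expected ratio $O(\mu(G))$.*

*Proof.* Combine Theorems 6 and 13, trying each of $1,\dots,|B|$ as the value of $\mu(G)$, and keep the cheapest plan. A wrong guess affects only the bounds on cost, so every run returns a plan. □

**Corollary 15.** *The expected ratios in Table 1 are attained in randomized polynomial time.*

*Proof.* By Theorem 13 it suffices to supply the roundings.

*Bounded supplier degree.* The greedy algorithm for set cover is an $H(\Delta_A)$-rounding [12].

*Partite instances.* We use random thresholds, following Lovász [21]. Suppose that $A$ is partitioned into $A'$ and $A''$, and that every consumer has at most $h$ neighbors in each. Choose $\theta\in(0,1)$ uniformly. Take $i\in A'$ if $hy_i\ge\theta$, and take $i\in A''$ if $hy_i\ge1-\theta$. A set $T_j$ that is missed would have $y(T_j)<1$, so this is an $h$-rounding. With $p$ classes we may take $h=\lceil p/2\rceil$.

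*Bounded arboricity.* We use an orientation, as in [3]. Orient $G$ with all outdegrees at most $\beta$, put $\alpha=\beta+H(\beta)$, and take every $i$ with $y_i\ge1/\alpha$. In a set $T_j$ that is missed, the out-neighbors of $j$ have total value at most $\beta/\alpha$. So its in-neighbors have total value at least $H(\beta)/\alpha$. Shrink $T_j$ to these in-neighbors. Each supplier now lies in at most $\beta$ of the missed sets. The greedy algorithm covers them at a cost of at most $\alpha$ times the fractional weight of the suppliers not yet taken. Altogether this is an $\alpha$-rounding. □

## 4 Tightness of the Second Term

We join two instances, each with gap about $k$. Cheap covers of the second one are concentrated on one of its two sides. Some consumers of the first one draw a small part of their demand from a prescribed side, and a concentrated cover cannot serve them all. Both ingredients are standard probabilistic constructions, the second following Erdős [14].

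**Lemma 16.** *Let $k$ be a sufficiently large integer, let $|A_1|=k^3$, and let $v\in[k^2,2k^2]$ be an integer. There is a family $\mathcal F_v$ of $\lceil e^k\rceil$ subsets of $A_1$, each of size $v$, such that every set meeting all of them has more than $(k-4\ln k)k^3/v$ elements.*

*Proof.* Choose the members uniformly and independently. Let $t=\lfloor(k-4\ln k)k^3/v\rfloor\le k^2$. A member misses a fixed $t$-set with probability at least

$$\Big(1-\frac v{k^3-k^2}\Big)^t\ge\exp\Big(-\frac{tv}{k^3-3k^2}\Big)\ge\exp\Big(-\frac{k-4\ln k}{1-3/k}\Big)\ge k^3e^{-k}.$$

So the $t$-set meets all members with probability at most $e^{-k^3}$. There are at most $2^{k^3}$ such sets. □

**Lemma 17.** *Fix integers $k,g\ge2$. Let $L_1,L_2$ be disjoint sets of size $n$, where $n$ is a sufficiently large multiple of $2k$. There is a family $\mathcal H$ of sets, each consisting of $k$ elements of $L_1$ and $k$ elements of $L_2$, such that*

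1. *the incidence graph of $\mathcal H$ has no cycle through $g$ or fewer members, and*
2. *every set meeting all members contains at least $(1-1/k)n$ elements of $L_1$ or of $L_2$.*

*Proof.* Put $C_1=16(2k)^{2k}$, and choose $C_1n$ members uniformly and independently. Fix $L_1'\subseteq L_1$ and $L_2'\subseteq L_2$, each of size $n/k$. For large $n$, a member lies within $L_1'\cup L_2'$ with probability at least $(2k)^{-2k}$. By Chernoff's bound, fewer than $8n$ members do so with probability at most $e^{-2n}$. There are at most $4^n$ such pairs. So, with probability tending to $1$, every pair contains at least $8n$ members.

A member contains two given elements with probability at most $(k/n)^2$. The expected number of cycles through exactly $u$ members is therefore at most $(C_1n)^u(2n)^u(k/n)^{2u}=(2C_1k^2)^u$. With probability tending to $1$, there are fewer than $n$ cycles with $u\le g$. Delete one member from each. Every pair $L_1',L_2'$ still contains a member, which proves the second property. □

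**Theorem 18.** *There are graphs $G$ with $\gamma(G)$ arbitrarily large and*

$$\Gamma(G)\ge\gamma(G)+\tfrac15\sqrt{\gamma(G)} .$$

*The gap is witnessed by a covering integer program in 0-1 variables, and by a point $y$ that lies in the convex hull of the 0-1 solutions of each single constraint.*

*Proof.* Let $q$ be a large integer, and put

$$k=q^2,\qquad\eta=\frac1{q+1},\qquad v=\frac{k^2}{1-\eta}=q^4+q^3,\qquad n_0=\lceil e^k\rceil,\qquad g=6n_0k^2 .$$

Take $A_1,\mathcal F_v,\mathcal F_{k^2}$ from Lemma 16, and $L_1,L_2,\mathcal H$ from Lemma 17. Let $D=n(q+1)/(2k)$, which is an integer at most $n$.

The suppliers are those of $A_1$, with weight $1/k$ each, and those of $L_1\cup L_2$, with weight $k/n$ each. There are three kinds of consumers.

- (i) For each member of $\mathcal F_v$, a consumer adjacent to its elements, with demand $1$ and unit capacities.
- (ii) For each $T\in\mathcal F_{k^2}$ and each $h\in\{1,2\}$, a consumer adjacent to $T\cup L_h$, with demand $D$. The capacities are $D$ on the edges from $T$ and $1$ on the edges from $L_h$.
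- (iii) For each member of $\mathcal H$, a consumer adjacent to its elements, with demand $1$ and unit capacities.

Take $s=0$, $\sigma=0$ and sufficiently large batches.

*The fractional solution.* Let $y_i=1/v$ on $A_1$ and $y_i=1/(2k)$ on $L_1\cup L_2$. Then $w\cdot y=2-\eta$.

A consumer of kind (i) or (iii) is satisfied by one uniformly random neighbor. For a consumer of kind (ii), choose one random element of $T$ with probability $1-\eta$, and a random $D$-subset of $L_h$ with probability $\eta$. In every case the consumer is satisfied and the marginals on its neighbors equal $y$. So $y$ lies in each of the stated convex hulls, and Lemma 11(b) gives $\lambda^*\le2-\eta$.

*The integer optimum.* Put $k'=k-4\ln k$. Because of (iii), every plan spends at least $k-1$ on one side, say $L_1$.

If it uses at least $D$ suppliers of $L_2$, these cost at least $(q+1)/2$, and (i) forces a further cost of $(1-\eta)k'$ on $A_1$. Otherwise (ii) forces its suppliers to meet every member of $\mathcal F_{k^2}$, at cost at least $k'$. Since $\eta k\ge q/2$, both cases give

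$${\rm OPT}\ge(2-\eta)k+q/2-1-4\ln k .$$

Therefore

$$\Gamma(G)\ge k+\sqrt k/4-O(\log k). \tag{8}$$

*The set cover gap.* We show that $\gamma(G)\le k+5$. Consider any set cover instance on $G$, with arbitrary weights $w$ and a fractional cover $y$. Write $W(Z)=\sum_{i\in Z}w_iy_i$.

Take $Z_0=\{i:y_i\ge1/k\}$, at cost at most $kW(Z_0)$, and discard the sets that it meets. At most $3n_0$ of the remaining sets $T_j$ are of kinds (i) and (ii). Shrink each of these so that $1\le y(T_j)\le2$, and let $Z_1$ be their union. The greedy algorithm covers them at cost at most $H(3n_0)W(Z_1)\le(k+3)W(Z_1)$.

Since $y(Z_1)\le6n_0$, the set $Z=\{i\in Z_1:y_i\ge1/k^2\}$ has at most $g$ elements. A remaining set $T_j$ of kind (iii) with $|T_j\cap Z|\le1$ satisfies

$$y(T_j\cap Z_1)\le1/k+2k/k^2=3/k .$$

Replace each such set by $T_j-Z_1$, and apply the threshold rounding from Corollary 15 to $y/(1-3/k)$, with $h=k$. For large $k$ this costs at most $(k+4)W(A-Z_0-Z_1)$.

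Each of the other remaining sets of kind (iii) contains two elements of $Z$. Choose one such pair from each. The pairs form a multigraph on $Z$, which has no cycle by the first property in Lemma 17. So there are fewer than $g$ of these sets. By the same property, their whole incidence graph is a forest. Their incidence matrix is then totally unimodular, and they can be covered at cost at most $W(A)$.

The total is at most $(k+5)W(A)$, as claimed. Together with (8), this proves the inequality for large $k$. Finally, the consumers of kind (i) alone show that $\gamma(G)\ge k'$, so $\gamma(G)$ is unbounded. □
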